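# The Worst-Case Rate of the BFGS Method for Strongly Convex Functions and Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the worst-case convergence rate of the BFGS method on strongly convex functions with Lipschitz gradient. Suppose that the dimension and the condition number $\kappa$ exceed certain absolute constants. For every positive definite initial matrix, we construct a function and a starting point for which BFGS with exact line searches converges only linearly, with factor $1-\Theta(1/\kappa)$ per iteration. The steps satisfy the Wolfe conditions for every Armijo constant up to $1/3$, so for these constants the known upper bound has the correct order. Thus in the worst case BFGS has the rate of steepest descent, even asymptotically and in a fixed dimension. For a suitable multiple of the identity as initial matrix, all steps can be made unit steps. The objective can be chosen to be the implicit Lagrangian, in a suitable metric, of a strongly monotone affine complementarity problem over a convex cone.

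## 1. Introduction

Let $X\subset R^n$ be a closed convex cone with dual cone $X^*$. The generalized complementarity problem $GCP(X,F)$ asks for a point $x^*$ with

$$x^*\in X,\qquad F(x^*)\in X^*,\qquad \langle F(x^*),x^*\rangle=0. \tag{1.1}$$

Peng and Yuan [15] extended the implicit Lagrangian $M(x,\alpha)$ of Mangasarian and Solodov [12] to this problem, and minimized it by the BFGS method. They showed that $M$ is twice differentiable near a solution if $F$ is and a generalized strict complementarity condition holds. Without such a condition, only Lipschitz continuity of $\nabla M$ is guaranteed, even for affine $F$. This raises the question of how fast BFGS converges on a strongly convex function whose gradient is merely Lipschitz.

Let $\kappa$ be the condition number of such a function. Linear convergence of BFGS with Wolfe line searches goes back to Powell [16] and to Byrd and Nocedal [3]. Jin, Jiang and Mokhtari [8] obtained the explicit factor $1-c/\kappa$, which has the same order as that of steepest descent.

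There are several reasons to expect a better rate. Nesterov's method has the factor $1-1/\sqrt\kappa$ [14]. With exact line searches, BFGS terminates on quadratics. It is superlinearly convergent if the Hessian is Lipschitz [16], and R-superlinearly convergent if the gradient is strictly differentiable at the minimizer [7]. Lewis and Overton [10] observed linear convergence even on nonsmooth functions, for which $\kappa=\infty$.

The negative results known to us concern other questions. BFGS can fail on nonconvex functions [4], [13]. Failure and slow convergence on nonsmooth functions are studied in [18], [19]. On smooth strongly convex functions the superlinear convergence can have Q-order one [11]. Acceleration has been ruled out for the heavy-ball method [6], but we know of no corresponding result for BFGS.

We prove that the order $1-\Theta(1/\kappa)$ cannot be improved. The result holds for every initial matrix, all large $\kappa$, and every dimension above an absolute constant. It applies to exact line searches and to the Wolfe conditions with Armijo constant at most $1/3$. The slow convergence lasts forever, although eventually every unit step is the exact minimizer along its line.

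Section 2 recalls the upper bound and an interpolation lemma. Section 3 constructs the slow sequence, first explicitly in $\ell^2$ and then in a space whose dimension does not depend on $\kappa$. Section 4 contains the main theorems, including the realization of the objective as an implicit Lagrangian.

## 2. Preliminaries

Let $\mathcal F_n(\mu,L)$ be the class of $\mu$-strongly convex functions on $R^n$ with $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and $f^*=\min f$. The letters $c,C$ denote positive absolute constants which may change from line to line.

Given $x_0$ and a symmetric positive definite $B_0$, the BFGS method is

$$s_k=x_{k+1}-x_k=-\lambda_kB_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}, \tag{2.1}$$

where $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $\lambda_k>0$. Put $\Delta_k=-\langle g_k,s_k\rangle$. The Wolfe conditions, with $0<c_1<c_2<1$, are

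$$f(x_k)-f(x_{k+1})\ge c_1\Delta_k,\qquad \langle g_{k+1},s_k\rangle\ge-c_2\Delta_k. \tag{2.2}$$

The line search is exact if

$$\langle g_{k+1},s_k\rangle=0. \tag{2.3}$$

The next lemma is an asymptotic form of the known upper bound [3], [8], [16]. We include the proof to show that second derivatives are not needed.

**Lemma 2.1.** *If $f\in\mathcal F_n(\mu,L)$, every infinite BFGS sequence satisfying (2.2) has*

$$\limsup_{k\to\infty}\,(f(x_k)-f^*)^{1/k}\le e^{-2c_1(1-c_2)/\kappa}.$$

*Proof.* We have $\langle y_k,s_k\rangle\ge(1-c_2)\Delta_k$ and $\|y_k\|^2\le L\langle y_k,s_k\rangle$. Hence

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\frac{\lambda_k\|g_k\|^2}{\Delta_k}+L,\qquad \det B_{k+1}\ge\frac{1-c_2}{\lambda_k}\det B_k.$$

Over the first $m$ steps, the mean of $\lambda_k\|g_k\|^2/\Delta_k$ is therefore at most $L+o(1)$. Since $\det B_m=O(m^n)$, the geometric mean of $\lambda_k$ is at least $1-c_2-o(1)$. Using the arithmetic-geometric mean inequality twice, we see that the mean of $\Delta_k/\|g_k\|^2$ is at least $(1-c_2)/L-o(1)$. Finally, $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$ gives

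$$f(x_{k+1})-f^*\le\big(1-2c_1\mu\Delta_k/\|g_k\|^2\big)(f(x_k)-f^*),$$

and the lemma follows. $\square$

As in [4], [13], we choose the iterates first and the function afterwards.

**Definition 2.1.** *A run is a sequence $(x_k,g_k,B_k)$, $k\ge0$, with $g_k\neq0$ and $B_k$ positive definite, which satisfies (2.1), (2.3), $x_k\to0$, $g_k\to0$ and $\sum\Delta_k<\infty$. Its values and gaps are*

$$f_k=\frac13\sum_{l\ge k}\Delta_l,\qquad D_{ij}=f_j-f_i-\langle g_i,x_j-x_i\rangle. \tag{2.4}$$

We look for runs such that, for some $\kappa\ge5$,

$$D_{ij}\ge\|x_i-x_j\|^2+\frac{\|g_i-g_j\|^2}{\kappa-1}\qquad\text{for all }i,j. \tag{2.5}$$

By taking limits, we may include the index $\infty$, with $x_\infty=g_\infty=0$ and $f_\infty=0$. Set

$$\pi_i=\frac{g_i-x_i}{\kappa-1},\qquad h_i=\frac{f_i-\frac12\|x_i\|^2}{\kappa-1}.$$

Since $\frac12\|\pi_i-\pi_j\|^2\le(\|g_i-g_j\|^2+\|x_i-x_j\|^2)/(\kappa-1)^2$, condition (2.5) implies

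$$h_j-h_i-\langle\pi_i,x_j-x_i\rangle\ge\frac12\|\pi_i-\pi_j\|^2+\frac{\|x_i-x_j\|^2}{4(\kappa-1)}. \tag{2.6}$$

The following is a version of smooth convex interpolation [17].

**Lemma 2.2.** *If a run satisfies (2.5), there is $f\in\mathcal F_n(1,\kappa)$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i\le\infty$. If only finitely many indices are prescribed, $f$ can be taken in $C^\infty$.*

*Proof.* Let

$$h(x)=\min_u\Big\{\sup_i\big[h_i+\langle\pi_i,u-x_i\rangle+\tfrac12\|\pi_i\|^2\big]+\tfrac12\|x-u\|^2\Big\}.$$

This Moreau envelope is convex and has a 1-Lipschitz gradient. By (2.6), the $j$th affine function is the largest at $u=x_j-\pi_j$. This $u$ is therefore the minimizer for $x=x_j$, which gives $h(x_j)=h_j$ and $\nabla h(x_j)=\pi_j$. Take $f=\frac12\|x\|^2+(\kappa-1)h$.

The $x_i$ are distinct, because the $f_i$ are. Thus for a finite index set the $j$th affine function is strictly the largest near $x_j-\pi_j$, and $h$ is affine near $x_j$. Convolution of $h$ with a radial mollifier of small support then preserves the prescribed data. $\square$

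## 3. A slow BFGS sequence

Let $\rho=1-\delta$, where $\delta>0$ is small. Define $\theta>1$ by $\theta+\theta^{-1}=(\rho+\sqrt{5\rho^2+20})/2$, and put

$$a=\sqrt{\rho/\theta},\quad b=\sqrt{\rho\theta},\quad p=\sqrt{1+a^2},\quad q=\sqrt{1+b^2},\quad \nu=\frac1{pq},\quad r=\frac{\rho-\nu}{\rho+\nu}.$$

Then $p^2q^2=1+\rho(\theta+\theta^{-1})+\rho^2=(\theta-\theta^{-1})^2$, so

$$ab=\rho,\qquad b^2-a^2=\rho pq. \tag{3.1}$$

As $\delta\to0$, we have $a\to(\sqrt5-1)/2$, $b\to(\sqrt5+1)/2$, $\nu\to1/\sqrt5$ and $r\to0.381\ldots$. We take $\delta$ so small that these numbers are close to their limits and $r\ge0.37$.

Identify $u\in\ell^2$ with the real power series $\sum_{m\ge0}u_mz^m$. Multiplication by $z$ is an isometry, and

$$\langle u,(1-tz)^{-1}\rangle=u(t),\qquad -1<t<1. \tag{3.2}$$

Let $e$ be the constant series 1, and define

$$\gamma_0=\frac p{1-\rho z},\qquad \gamma_1=\frac{a+bz-b\nu p^2z^2}{p^2(1+\nu z)}\,\gamma_0,\qquad\gamma_2=z\gamma_0,$$

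$$\beta=\frac{\gamma_1+b\gamma_2}q,\qquad w=\frac{\gamma_2-b\gamma_1}q,\qquad\eta_0=a\gamma_1-\gamma_0,\qquad\eta_1=b\gamma_2-\gamma_1.$$

By (3.1), $\nu(b^2-p^2)=\rho-\nu$. Substitution then gives

$$\beta=\frac{\nu(a+b(1+p^2)z)}{(1-\rho z)(1+\nu z)},\qquad w=\frac{(z-\rho)(z+\nu)}{(1-\rho z)(1+\nu z)}, \tag{3.3}$$

$$\eta_0+a\eta_1=-pe,\qquad\eta_1-a\eta_0=pz\beta. \tag{3.4}$$

Let $E$ be the plane spanned by $(1-\rho z)^{-1}$ and $(1+\nu z)^{-1}$. It contains $\gamma_0$ and $\beta$. The Blaschke product $w$ has modulus one on the unit circle, so $\|w\|=1$. By (3.2), $z^mw\perp E$ for all $m\ge0$. The three-dimensional space $V=E+zE$ thus has the orthogonal decompositions

$$V=E\oplus Rw=zE\oplus Re.$$

The first two coefficients of $\gamma_0$ and $\beta$ form a bounded $2\times2$ matrix with determinant $p\nu(b(1+p^2)-a\nu)\ge c$. Hence the Gram matrix of $\gamma_0,\beta$ is at least $cI$. Also $\|\gamma_0\|^2+\|\beta\|^2\le C/\delta$. The operator $K=\gamma_0\gamma_0^T+\beta\beta^T$ on $E$ has the same eigenvalues as this Gram matrix, so

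$$cI\preceq K\preceq(C/\delta)I. \tag{3.5}$$

Consider the following operators on $V$:

$$\begin{aligned}A_0&=\gamma_0\gamma_0^T+\gamma_1\gamma_1^T+\gamma_2\gamma_2^T=\gamma_0\gamma_0^T+\beta\beta^T+ww^T,\\ A_1&=\eta_0\eta_0^T+\gamma_1\gamma_1^T+\gamma_2\gamma_2^T,\\ A_2&=\eta_0\eta_0^T+\eta_1\eta_1^T+\gamma_2\gamma_2^T=(z\gamma_0)(z\gamma_0)^T+(z\beta)(z\beta)^T+ee^T.\end{aligned} \tag{3.6}$$

The second forms hold because $(\beta,w)$ is an orthogonal transform of $(\gamma_1,\gamma_2)$ and, by (3.4), $(e,z\beta)$ is an orthogonal transform of $(\eta_0,\eta_1)$. Thus $A_0$ equals $K$ on $E$ and the identity on its complement, while $A_2$ equals the shifted copy of $K$ on $zE$ and the identity on its complement. This property will allow us to reuse directions.

Put

$$g_0=\gamma_0,\quad g_1=a\gamma_1,\quad g_2=\rho\gamma_2,\qquad s_k=-A_k^{-1}g_k\quad(k=0,1,2).$$

Then $y_0=\eta_0$ and $y_1=a\eta_1$. If $A=\sum v_iv_i^T$ for a basis $(v_i)$, then $(A^{-1}v_i)$ is the dual basis. It follows that

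$$s_0\perp\gamma_1,\gamma_2,\qquad s_1\perp\eta_0,\gamma_2,\qquad s_2\perp\eta_0,\eta_1,\qquad\Delta_0=1,\quad\Delta_1=a^2. \tag{3.7}$$

So (2.3) holds for $k=0,1$, and $A_0\to A_1\to A_2$ are BFGS updates with unit steps.

The inner products of $s_0+s_1$ with $\eta_0,\eta_1,\gamma_2$ are $1,a,0$. By (3.4), those of $-pe$ are the same. Therefore

$$s_0+s_1=-pe=(\rho z-1)\gamma_0. \tag{3.8}$$

We can now consistently define

$$x_0=\gamma_0,\quad x_1=\gamma_0+s_0,\qquad x_{k+2}=\rho zx_k,\quad g_{k+2}=\rho zg_k,\quad s_k=x_{k+1}-x_k. \tag{3.9}$$

In particular $\Delta_{k+2}=\rho^2\Delta_k$. Since $s_0=-K^{-1}\gamma_0\in E$, (3.5) gives $\|s_0\|^2\le\|K^{-1}\|\Delta_0\le C$.

The rational function $g_1/\gamma_0$ has the value $r$ at $z=1/\rho$. Partial fractions give

$$g_1=r\gamma_0+c'+\frac{c''}{1+\nu z}. \tag{3.10}$$

Comparing the first two coefficients shows that $c',c''$ are bounded. Hence $\|g_1-r\gamma_0\|\le C$.

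For $i<j$, write $\Delta_{ij}=\sum_{i\le k<j}\Delta_k$.

**Lemma 3.1.** *For $i<j$, the sequence (3.9) satisfies*

$$\langle g_i,x_i-x_j\rangle\ge r\Delta_{ij},\qquad\langle g_j,x_i-x_j\rangle\le0,\qquad\|x_i-x_j\|^2\le C\Delta_{ij}.$$

*Proof.* By (3.9) we may assume $i\in\{0,1\}$. Put $T_k=-\langle g_i,s_k\rangle$, so that $\langle g_i,x_i-x_j\rangle=\sum_{i\le k<j}T_k$.

If $i=0$, then (3.7) gives $T_0=\Delta_0$ and $T_1=\Delta_1$, and (3.2) gives $T_{k+2}=\rho^2T_k$. So $T_k=\Delta_k$ for all $k$.

If $i=1$, then (3.7) gives $T_1=\Delta_1$ and $T_2=\Delta_2=\rho^2$. The coefficient of $z$ in $g_1$ is $a(b+a(\rho-\nu))/p$, and $s_2+s_3=-\rho pz$. Hence

$$T_2+T_3=\rho^2+\rho a^2(\rho-\nu),\qquad T_3=(1-\nu/\rho)\Delta_3\ge r\Delta_3.$$

Thus $U_k=T_k-r\Delta_k$ is nonnegative for $k=1,2,3$. For $k\ge2$, (3.10), (3.2) and the case $i=0$ give $U_k=-c''s_k(-\nu)$, so $U_{k+2}=-\rho\nu U_k$. All partial sums of $U_2+U_4+\cdots$ and of $U_3+U_5+\cdots$ are therefore nonnegative. This proves the first inequality.

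Let $m=\lfloor j/2\rfloor$. By (3.8), $x_0-x_{2m}$ is a polynomial of degree less than $m$, while $z^m$ divides $g_j$. Together with (2.3), this gives $\langle g_j,x_0-x_j\rangle=0$. For the second inequality it remains to prove $\langle g_j,-s_0\rangle\ge0$. Modulo $Rw$, the definitions and (3.4) give

$$\gamma_1\equiv\frac1q\beta,\qquad z\gamma_0\equiv\frac bq\beta,\qquad z\beta\equiv\frac ap\gamma_0+(\rho-\nu)\beta.$$

All these coefficients are positive. The vector $-s_0\in E$ is orthogonal to every $z^mw$, and its inner products with $\gamma_0,\beta$ are $1,0$. By induction on $m$, its inner products with $z^m\gamma_0$, $z^m\beta$ and $z^m\gamma_1$ are nonnegative, as required.

Finally, (3.8) gives $\|x_{2l}-x_{2m}\|^2=\Delta_{2l,2m}$ for $l<m$, and we have $\|s_k\|^2\le C\Delta_k$. These imply the third inequality. $\square$

We next place the planes $z^mE$ in a space of bounded dimension. Since $E$ is invariant under the backward shift, there is an operator $S$ on $E$ with

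$$\langle u,z^tu'\rangle=\langle u,S^tu'\rangle\qquad(u,u'\in E,\ t\ge0).$$

Given linear maps $J_m:E\to R^n$, we call a pair $l\le m$ *faithful* if $J_l^TJ_m=S^{m-l}$. The next proof adapts Lévy's midpoint construction of Brownian motion, in the spirit of the embeddings of Assouad [1] and Kahane [9].

**Lemma 3.2.** *Let $N\ge2$ and $n\ge3N+6$, and let $d_0$ be a power of two. There are isometries $J_m:E\to R^n$, $m\ge0$, with the following property. For each $d\in\{1,2,4,\ldots,d_0\}$, every pair of multiples $l,m$ of $d$ with $0\le m-l\le Nd$ is faithful.*

*Proof.* First let $d=d_0$. Choose any isometry $J_0$, and for $m=0,d,2d,\ldots$ put $J_{m+d}=J_mS^d+W$. Here $W^TW=I-(S^d)^TS^d$, and the range of $W$ is orthogonal to the ranges of the last $N$ maps already chosen. This gives the property for $d_0$.

Suppose the maps have been chosen at the multiples of $2d$. Write $J_m^\circ u=z^mu$. For an odd multiple $m$ of $d$, orthogonal projection in $\ell^2$ gives

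$$J_m^\circ=J_{m-d}^\circ P_m+J_{m+d}^\circ Q_m+W_m^\circ,\qquad(J_{m\pm d}^\circ)^TW_m^\circ=0, \tag{3.11}$$

with operators $P_m,Q_m$ on $E$. All pairs are faithful for $J^\circ$. So for $l\le m-d$,

$$(J_l^\circ)^TW_m^\circ=S^{m-d-l}(J_{m-d}^\circ)^TW_m^\circ=0,$$

and the same conclusion holds for $l\ge m+d$, with powers of $S^T$. Hence the range of $W_m^\circ$ is orthogonal to those of all $J_l^\circ$ with $2d\mid l$, and of all other $W_l^\circ$.

Define $J_m=J_{m-d}P_m+J_{m+d}Q_m+W_m$ in increasing order of $m$. Choose $W_m$ with $W_m^TW_m=(W_m^\circ)^TW_m^\circ$ and with range orthogonal to the ranges of

- the $J_l$ with $2d\mid l$ and $|l-m|\le(N+1)d$;
- the $W_l$ of this stage with $m-Nd\le l<m$.

These ranges span at most $3N+4$ dimensions, so the choice is possible.

Now expand $J_l^TJ_m$ for multiples of $d$ with $0\le m-l\le Nd$. The multiples of $2d$ which occur differ by at most $(N+2)d\le2Nd$, so they form faithful pairs. The terms containing a $W$ agree with those in $\ell^2$ by construction. Thus $(l,m)$ is faithful. The case $l=m$ shows that $J_m$ is an isometry. $\square$

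**Lemma 3.3.** *There is an absolute constant $n_1$ such that, for $n\ge n_1$ and all small $\delta$, there is a run $(\hat x_k,\hat g_k,\hat B_k)$ in $R^n$ with $\lambda_k=1$, $\Delta_0=1$, $\Delta_{k+2}=\rho^2\Delta_k$, $cI\preceq\hat B_0\preceq(C/\delta)I$, and*

$$D_{ij}\ge c\big(\|\hat x_i-\hat x_j\|^2+\delta\|\hat g_i-\hat g_j\|^2\big),\qquad\|\hat x_k\|^2+\|\hat g_k\|^2\le C\Delta_k/\delta. \tag{3.12}$$

*Proof.* Apply Lemma 3.2 with $d_0\ge1/\delta$. The constants below do not depend on $N$, which is fixed at the end. Since $(m,m+1)$ is faithful,

$$I_m(u+zu')=J_mu+J_{m+1}u'\qquad(u,u'\in E)$$

defines an isometry $I_m:V\to R^n$. For $k=0,1,2$, put

$$\hat x_{2m+k}=\rho^mI_mx_k,\qquad\hat g_{2m+k}=\rho^mI_mg_k,\qquad\hat B_{2m+k}=I+I_m(A_k-I)I_m^T.$$

By (3.6) and (3.9), the definitions for $(m,2)$ and $(m+1,0)$ agree. Each pair of steps is a scaled isometric copy of the two steps in $V$. So this is a run with unit steps and with the same $\Delta_k$ as (3.9). Only the first inequality in (3.12) remains to be proved.

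Let $i<j$, $l=\lfloor i/2\rfloor$, $m=\lfloor j/2\rfloor$ and $t=m-l$. We claim that an inner product of $x_i$ or $g_i$ with $x_j$ or $g_j$ changes by at most $C\Delta_{ij}/\sqrt N$ in passing from $\ell^2$ to $R^n$.

If $t<N$, it does not change, because all pairs in $\{l,\ldots,m+1\}$ are faithful. Let $t\ge N$. By (3.9) and (3.10), after removing a positive factor at most $\rho^{l+m}$, we must compare $\langle u,u'\rangle$ with $\langle\hat u,\hat u'\rangle$, where

$$u=z^l(\gamma_0+v),\quad u'=z^m(\gamma_0+v'),\quad\hat u=I_l(\gamma_0+v),\quad\hat u'=I_m(\gamma_0+v'),$$

and $v,v'\in V$ have norm at most $C$.

If $t>(N-1)d_0$, both inner products are at most $C/\delta\le Ct/N$ in absolute value. Otherwise let $d\le d_0$ be the least power of two with $t\le(N-1)d$. Then $d\le4t/N$. Round $l,m$ down to multiples $l',m'$ of $d$. The pair $(l',m')$ is faithful. Note that

$$\|\gamma_0-z^k\gamma_0\|^2=2p^2\frac{1-\rho^k}{1-\rho^2}\le Ck.$$

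We pass from $l$ to $l'$ by deleting the nonzero binary digits below $d$, lowest first. Each deletion joins a faithful pair, so

$$\|J_l\gamma_0-J_{l'}\gamma_0\|\le C\sum_{2^k<d}2^{k/2}\le C\sqrt d.$$

The same bound holds for $m,m'$, and in $\ell^2$. Therefore

$$\big|\,\|\hat u-\hat u'\|-\|u-u'\|\,\big|\le C\sqrt d,\qquad\|u-u'\|\le C\sqrt t.$$

Since $\|\hat u\|=\|u\|$ and $\|\hat u'\|=\|u'\|$, the inner products differ by at most $C(\sqrt{dt}+d)\le Ct/\sqrt N$. The claim now follows in both cases from

$$\Delta_{ij}\ge\sum_{l<k<m}\rho^{2k}\ge(t-1)\rho^{l+m}.$$

Fix $N$ so that the change is at most $\Delta_{ij}/100$, and let $n_1=3N+6$. By Lemma 3.1 and (2.4),

$$D_{ij}\ge\Big(r-\frac13-\frac1{100}\Big)\Delta_{ij}\ge\frac{\Delta_{ij}}{40},\qquad D_{ji}\ge\Big(\frac13-\frac1{100}\Big)\Delta_{ij},\qquad\|\hat x_i-\hat x_j\|^2\le C\Delta_{ij}.$$

Also $\delta\|\hat g_i-\hat g_j\|^2\le C\Delta_i\le C\Delta_{ij}$. This proves (3.12). $\square$

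It remains to reach this run from a given initial matrix.

**Lemma 3.4.** *Let $n\ge n_1$ and let $\delta$ be small. For every positive definite $B_0$ there is a run starting with $B_0$ such that $\lambda_k=1$ and $\Delta_{k+2}=\rho^2\Delta_k$ for all large $k$, and*

$$D_{ij}\ge c_*\big(\|x_i-x_j\|^2+\delta\|g_i-g_j\|^2\big)\qquad\text{for all }i,j, \tag{3.13}$$

*where $c_*>0$ is an absolute constant. For some $\omega\in[c_*,1/(c_*\delta)]$ and $B_0=\omega I$, the run can be chosen with $\lambda_k=1$ for all $k$.*

*Proof.* We use the product form of the update [2]. Suppose that $B=ZZ^T$ and $g=\tau Zu$, with $\tau>0$ and $\|u\|=1$. Choose a unit vector $v\perp u$ and numbers $\lambda,\varepsilon>0$. Take the step $s=-\lambda B^{-1}g$ and the new gradient $g_+=\varepsilon\tau Zv$. Then (2.3) holds, $\Delta=\lambda\tau^2$, and

$$B_+=Z_+Z_+^T,\qquad g_+=\varepsilon\tau Z_+v,\qquad Z_+=Z\big(I-uu^T+\lambda^{-1/2}(u-\varepsilon v)u^T\big).$$

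For $\lambda=1$, this move multiplies $Z$ by the shear $I-\varepsilon vu^T$. Since $n\ge3$, two such moves with tiny $\varepsilon$ replace $u$ by any prescribed unit vector and change $Z$ arbitrarily little. We call this a turn.

Use an eigenbasis $e_1,\ldots,e_n$ of $B_0$, and rotate the run of Lemma 3.3 so that $\hat B_0$ is also diagonal. Let $\hat u=\hat B_0^{-1/2}\hat g_0$, which is a unit vector. Start with $Z=B_0^{1/2}$.

For general $B_0$, make $n$ moves with $u=e_1,\ldots,e_n$, with $\lambda=(B_0)_{ii}/(\hat B_0)_{ii}$ and with tiny $\varepsilon$. Then turn to $\hat u$.

For the last assertion, let $\omega=(\det\hat B_0)^{1/n}$ and $Q=(\hat B_0/\omega)^{1/(2m)}$, with $m$ large. The matrix $Q$ is diagonal, has determinant one and tends to $I$ as $m\to\infty$. For $t=1+\xi\zeta$ we have

$$\begin{pmatrix}t&0\\0&1/t\end{pmatrix}=\begin{pmatrix}1&0\\-\zeta/t&1\end{pmatrix}\begin{pmatrix}1&\xi\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\zeta&1\end{pmatrix}\begin{pmatrix}1&-\xi/t\\0&1\end{pmatrix}.$$

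So $Q$ is a product of at most $4(n-1)$ shears whose sizes tend to zero. Apply this list of shears $m$ times, with a turn before each shear, and then turn to $\hat u$. If $m$ is large and the turns are small enough, all intermediate matrices $B$ have eigenvalues in $[c,C/\delta]$, because the matrices $\omega Q^{2j}$, $0\le j\le m$, do.

In both cases, for any $\epsilon\in(0,1/2)$, we obtain finitely many steps, say $k_0$, with

$$\|s_k\|^2\le C\Delta_k,\qquad\|g_k\|^2\le C\Delta_k/\delta,\qquad\Delta_{k+1}\le\epsilon^2\Delta_k\qquad(k<k_0).$$

They end with $g_{k_0}=\tau\Lambda\hat g_0$ and $B_{k_0}=\Lambda\hat B_0\Lambda^T$, where $\Lambda=Z\hat B_0^{-1/2}$ satisfies $\|\Lambda-I\|\le\epsilon$. Continue with

$$x_{k_0+k}=\tau\Lambda^{-T}\hat x_k,\qquad g_{k_0+k}=\tau\Lambda\hat g_k,\qquad B_{k_0+k}=\Lambda\hat B_k\Lambda^T,$$

and put $x_k=x_{k+1}-s_k$ for $k<k_0$. By the affine invariance of (2.1), this is a run. For $i,j\ge k_0$, (3.13) follows from (3.12).

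Let $i<k_0$ and $j>i$. Summing geometric series gives $\|x_j\|+\|g_j\|\le C\epsilon\sqrt{\Delta_i/\delta}$ and $f_j\le C\epsilon^2\Delta_i/\delta$. Since $x_i=x_{i+1}-s_i$,

$$D_{ij}=\big(\tfrac23+O(\epsilon/\delta)\big)\Delta_i,\qquad D_{ji}=\big(\tfrac13+O(\epsilon/\delta)\big)\Delta_i.$$

If $\epsilon/\delta$ is small, both gaps exceed $\Delta_i/4$, and $\|x_i-x_j\|^2+\delta\|g_i-g_j\|^2\le C\Delta_i$. This proves (3.13). Decreasing $c_*$ if necessary gives the range of $\omega$. $\square$

## 4. The worst-case rate and its application to GCP

We can now state the main result.

**Theorem 4.1.** *There are absolute constants $n_0,\kappa_0,C_0>0$ with the following property. Let $n\ge n_0$, $\kappa=L/\mu\ge\kappa_0$ and $\rho=1-C_0/(\kappa-1)$.*

*(i) For every symmetric positive definite $B_0$, there are $f\in\mathcal F_n(\mu,L)$ and $x_0$ such that BFGS with exact line searches does not terminate, satisfies (2.2) whenever $c_1\le1/3$, and has*

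$$\lambda_k=1,\qquad f(x_{k+2})-f^*=\rho^2\,(f(x_k)-f^*)\qquad\text{for all large }k. \tag{4.1}$$

*(ii) For some $\omega\in[\mu,L]$ and $B_0=\omega I$, one can have in addition $\lambda_k=1$ for all $k$.*

*(iii) In both cases, for every $m$ there is a $C^\infty$ function in $\mathcal F_n(\mu,L)$ with the same minimum value as $f$, and the same values and gradients at $x_0,\ldots,x_m$.*

*Proof.* Multiplying $f$ and all $B_k$ by one positive number does not change the iterates, so we may assume $\mu=1$. Let $C_0=c_*^{-2}$ and $\delta=C_0/(\kappa-1)$. Apply Lemma 3.4 with the initial matrix $c_*B_0$, and divide all $g_k,f_k,B_k$ by $c_*$. Then (3.13) becomes (2.5), and Lemma 2.2 gives $f\in\mathcal F_n(1,\kappa)$ with $f^*=f(0)=0$.

By (2.3) and strict convexity, $x_{k+1}$ is the unique minimizer of $f$ on the search line. So the run is the BFGS sequence of $f$. From (2.4) we get $f_k-f_{k+1}=\Delta_k/3$, which with (2.3) gives (2.2), and $f_{k+2}=\rho^2f_k$ for large $k$. Parts (ii) and (iii) follow from the last assertions of Lemmas 3.4 and 2.2. $\square$

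Together with Lemma 2.1, this determines the order of the rate.

**Corollary 4.1.** *Let $n\ge n_0$, $\kappa\ge\kappa_0$, $0<c_1\le1/3$ and $c_1<c_2<1$, and fix any positive definite $B_0$. Let $R^*$ be the supremum of $\limsup_k(f(x_k)-f^*)^{1/k}$ over all $f\in\mathcal F_n(\mu,L)$ and all infinite BFGS sequences that start with $B_0$ and satisfy (2.2). Then*

$$1-\frac{C_0}{\kappa-1}\le R^*\le e^{-2c_1(1-c_2)/\kappa}.$$

In part (ii), dividing $f$ by $\omega$ gives $B_0=I$. The same sequence is then produced by exact line searches, by fixed unit steps, and by every weak or strong Wolfe search with $c_1\le1/3$ that tries the unit step first.

Part (iii) shows that smoothness alone does not help. Even on the $C^\infty$ members of $\mathcal F_n(\mu,L)$, no estimate

$$f(x_k)-f^*\le A\,t^k(f(x_0)-f^*)$$

can hold with $0<t<\rho$ and with $A$ independent of $f$, $x_0$ and $k$.

Dixon [5] proved that, with exact line searches, the methods of the convex Broyden class generate the same iterates. Hence the rate in (4.1) also holds for DFP and the rest of that class with exact line searches.

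We return to (1.1). For a symmetric positive definite $G$ and $t>0$, let

$$\phi_t(x)=\max_{u\in X}\Big\{\langle F(x),x-u\rangle-\frac{\|x-u\|_G^2}{2t}\Big\}=\frac t2\|F(x)\|_{G^{-1}}^2-\frac1{2t}\operatorname{dist}_G^2\big(x-tG^{-1}F(x),X\big).$$

By [15, Lemma 2.2 and Theorem 3.1], the implicit Lagrangian is

$$M(x,\alpha)=\phi_\alpha(x)-\phi_{1/\alpha}(x), \tag{4.2}$$

and for $\alpha>1$ it is nonnegative and vanishes exactly at the solutions of (1.1). The worst case of Theorem 4.1 occurs among these functions.

**Theorem 4.2.** *Let $n\ge n_0+2$, $\alpha\ge\sqrt{\kappa_0}$, $\mu=1-\alpha^{-2}$ and $L=\alpha^2-1$, so that $\kappa=\alpha^2$. In parts (i) and (ii) of Theorem 4.1 one can take $f=M(\cdot,\alpha)$, for a closed solid convex cone $X\subset R^n$, a mapping $F(x)=x-d$ with $d\in R^n$, and a matrix $G$ with eigenvalues $\alpha$ and $1/\alpha$.*

*Proof.* Use an eigenbasis of $B_0$, and write points as $(x,w)\in R^{n-2}\times R^2$. Take the run in $R^{n-2}$ which satisfies (2.5) and starts with the leading block of $B_0/\mu$. Let $x_i,\pi_i,h_i$, $i\le\infty$, be its data as in (2.6).

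For large $H$, put $\bar w=(2H,0)$. Let $m_i\in R^2$ be the solution with positive second coordinate of

$$\langle\bar w,m_i\rangle=H^2+2h_i-\langle x_i,\pi_i\rangle,\qquad\|m_i\|^2=H^2+2h_i-\|\pi_i\|^2.$$

The data are bounded. Inequality (2.6), used in both orders, shows that $\pi_i$ and $h_i$ are Lipschitz functions of $x_i$. Moreover, $m_i/H$ is a fixed smooth function of the small numbers $(2h_i-\langle x_i,\pi_i\rangle)/H^2$ and $(2h_i-\|\pi_i\|^2)/H^2$. Thus $\|m_i-m_j\|\le O(1/H)\|x_i-x_j\|$, uniformly in $i,j$. Fix $H$ so large that

$$\frac12\|m_i-m_j\|^2\le\frac{\|x_i-x_j\|^2}{4(\kappa-1)},\qquad\langle\bar w,m_i\rangle\ge\frac{H^2}2.$$

Put $u_i=(x_i,\bar w)$, $v_i=(\pi_i,m_i)$ and

$$Y=\{u\in R^n:\langle u,v_i\rangle\le0\text{ for all }i\}.$$

This closed convex cone has $(0,-\bar w)$ in its interior. We have $\langle u_i,v_i\rangle=\|v_i\|^2=H^2+2h_i$. Hence, by (2.6),

$$\langle u_j-v_j,v_i\rangle=\tfrac12\|v_i-v_j\|^2-\big(h_j-h_i-\langle\pi_i,x_j-x_i\rangle\big)\le0,$$

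with equality for $i=j$. So $u_j-v_j$ is the projection of $u_j$ onto $Y$. Consequently $\frac12\operatorname{dist}^2((x,\bar w),Y)$ has value $h_j+H^2/2$ and gradient $\pi_j$ at $x=x_j$.

Now take

$$X=\{(x,\alpha w):(x,w)\in Y\},\qquad G=\operatorname{diag}(\alpha I_{n-2},\alpha^{-1}I_2),\qquad F(x,w)=(x,w-\bar d),$$

where $\bar d=\alpha\mu\bar w$. Since $\operatorname{dist}_G^2((x,w),X)=\alpha\operatorname{dist}^2((x,w/\alpha),Y)$, substitution in (4.2) gives $M=M_1(x)+M_2(w)$, with

$$M_1(x)=\mu\Big(\frac12\|x\|^2+\frac{\kappa-1}2\operatorname{dist}^2((x,\bar w),Y)\Big),$$

$$M_2(w)=\frac L2\|w-\bar d\|^2-\frac12\operatorname{dist}^2\Big(\Big(0,\frac{\bar d-L(w-\bar d)}\alpha\Big),Y\Big).$$

The function $\frac12\operatorname{dist}^2(\cdot,Y)$ is convex with a 1-Lipschitz gradient. Also $\mu\kappa=L$ and $L-L^2/\alpha^2=\mu$. Therefore $M\in\mathcal F_n(\mu,L)$.

At $x_j$, the function $M_1$ has gradient $\mu g_j$ and, up to a common constant, value $\mu f_j$. Start BFGS at $(x_0,w^*)$, where $w^*$ minimizes $M_2$. The matrices stay block diagonal, the second component stays at $w^*$, and the first component follows the given run. This proves the theorem. $\square$

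These are worst-case statements. The function, the cone and the starting point depend on $\kappa$ and $B_0$, and we make no claim about random starting points or about a prescribed cone such as the nonnegative orthant. We have not determined the least possible $n_0$, nor the worst-case rate for $c_1>1/3$.
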